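\documentclass[letterpaper, conference]{ieeeconf}

\usepackage{amsmath, amssymb, amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\rmin}[1]{r^{\min}_{#1}}
\newcommand{\rmax}[1]{r^{\max}_{#1}}
\newcommand{\rinf}[1]{r^{\inf}_{#1}}
\newcommand{\rsup}[1]{r^{\sup}_{#1}}

\title{\LARGE \bf
A short proof of approximate observability for a two-shape\\
crystallization model with power-law growth
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Brivadis and Sacchelli showed, under a geometric condition, that the Particle Size Distributions (PSDs) of two populations of spheroidal crystals of different shapes are determined by their common Chord Length Distribution (CLD) over a time interval. We give a short proof of their theorem that uses no asymptotic analysis and does not need the geometric condition. It applies to $H^1$ PSDs on bounded ranges of radii away from zero, vanishing at the maximal radius, and to growth rates $g_if(t)/r^m$, where $g_i\neq0$, $m\neq-1$, and $f$ is continuous and not identically zero. The two populations must differ in eccentricity or in the constant $g_i$.
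\end{abstract}

\section{Introduction}

The quality of a crystallized product depends on its Particle Size Distribution (PSD), which is hard to measure inside a reactor. Laser probes provide a Chord Length Distribution (CLD), from which the PSD has to be inferred \cite{Wor, Agi}. When two crystal shapes coexist, the probe only sees the sum of their contributions. One may then try to separate them by following the CLD in time, with the help of a growth model. Whether this is possible is a question of observability.

Following the study of spherical crystals in \cite{BASG}, Brivadis and Sacchelli \cite{BS20} modeled the CLD of spheroids and treated mixtures of spheres and elongated spheroids with size-independent growth. In \cite[Theorem~3.2]{BS21}, they obtained approximate observability for two different eccentricities and power-law growth rates, under a geometric condition on the minimal radii. Their proof is the only one we are aware of. It consists of:
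\textit{(i)} two time differentiations, which give an identity between sequences of moments involving four boundary values;
\textit{(ii)} asymptotic estimates and a case analysis, which remove these boundary values by means of the geometric condition;
\textit{(iii)} the claim, stated there without proof, that a certain ratio of moments takes a given value only finitely often.

In this paper, we prove the same theorem by letting the order of the moments be any real number. Then:
\textit{(a)} one time differentiation is enough, and leads to a $2\times2$ linear system;
\textit{(b)} the determinant only has to be nonzero at a single point, which we check directly;
\textit{(c)} the boundary values need not be estimated, since the system confines every unobservable trajectory to a line, and the transport equation then forces it to vanish.
The geometric condition is never used. Beyond calculus in $H^1$, the proof relies only on the Weierstrass approximation theorem and the identity theorem for analytic functions.

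Several ingredients are borrowed. Expanding the CLD into moments, integrating by parts and eliminating one population are ideas of \cite{BASG, BS20, BS21}. Moments of arbitrary order, that is, Mellin transforms, are used for particles of a single shape in stereology \cite{KB, JJV}. Excluding a finite-dimensional unobservable space by looking at an eigenvector is the usual last step of the compactness--uniqueness method \cite{RT, BLR, DO}. No result of these papers is needed in the proof.

\section{Evolution model and CLD}

We recall the model of \cite{BS21}. For $i\in\{1,2\}$, the crystals of population $i$ are spheroids of eccentricity $\eta_i>0$, with radius in $I_i=(\rmin{i},\rmax{i})$, where $0<\rmin{i}<\rmax{i}<\infty$. Their PSD is $\psi_i(t,r)$, and their growth rate is
\begin{equation}\label{eq:growth}
G_i(t,r)=g_if(t)h(r),\qquad h(r)=1/r^m,
\end{equation}
with $g_i\in\R\setminus\{0\}$, $m\in\R$, $T>0$ and $f\in C^0([0,T];\R)$. No crystal reaches the maximal radius:
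\begin{equation}\label{eq:rmax}
\psi_i(t,\rmax{i})=0,\qquad t\in[0,T].
\end{equation}

The nucleation at $\rmin{i}$ is unknown. It is encoded in the initial condition by enlarging the range of radii. Let
$$
\bar f(t)=\int_0^tf(\sigma)\diff\sigma,\qquad J=\bar f([0,T]).
$$
The set $J$ is a compact interval containing $0$, of positive length unless $f\equiv0$. Set
\begin{align*}
\rinf{i}&=\rmin{i}-h(\rmin{i})\max_{\tau\in J}(g_i\tau),\\
\rsup{i}&=\rmax{i}-h(\rmax{i})\min_{\tau\in J}(g_i\tau).
\end{align*}
Let $h_i$ be the continuous function equal to $h$ on $I_i$ and constant on each side of $I_i$. The PSDs solve
\begin{equation}\label{syst}
\left\{\begin{aligned}
&\partial_t\psi_i+g_if(t)h_i(r)\,\partial_r\psi_i=0,\\
&\psi_i(0,\cdot)=\psi_{i,0},
\end{aligned}\right.
\end{equation}
on $[0,T]\times[\rinf{i},\rsup{i}]$, with periodic boundary conditions.

This system can be solved explicitly. In the variable $x=H_i(r)=\int_{\rmin{i}}^r\diff\rho/h_i(\rho)$, the solution at time $t$ is the periodic translate by $g_i\bar f(t)$ of $\Phi_i=\psi_{i,0}\circ H_i^{-1}$. By the choice of $\rinf{i}$ and $\rsup{i}$, the domain of $\Phi_i$ is exactly
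\begin{equation}\label{eq:cover}
H_i([\rinf{i},\rsup{i}])=\{H_i(r)-g_i\tau:\ r\in\overline{I_i},\ \tau\in J\}.
\end{equation}
Periodicity therefore plays no role for $r\in\overline{I_i}$, where we have $\psi_i(t,r)=v_i(\bar f(t),r)$ with
\begin{equation}\label{eq:v}
v_i(\tau,r)=\Phi_i(H_i(r)-g_i\tau).
\end{equation}

Let $Z=L^2(I_1)\times L^2(I_2)$ and $Z^1=H^1(I_1)\times H^1(I_2)$ (all functions are real-valued), and define $L:Z^1\to Z$ by
$$
Lw=(g_1hw_1',\,g_2hw_2').
$$
Write $v(\tau)=(v_1(\tau,\cdot),v_2(\tau,\cdot))\in Z$. If the $\psi_{i,0}$ are $H^1$, so are the $\Phi_i$, because $H_i$ is a $C^1$ diffeomorphism. Translates of an $H^1$ function form a $C^1$ curve in $L^2$. Hence, in that case, $v$ takes its values in $Z^1$ and
\begin{equation}\label{eq:ode}
v\in C^1(J;Z),\qquad \frac{\diff v}{\diff\tau}=-Lv.
\end{equation}

We now describe the measurement. The orientation $(\phi,\theta)\in[0,2\pi]\times[0,\pi]$ of a crystal is random, with law $\frac{\sin\theta}{4\pi}\diff\phi\,\diff\theta$, and $\E$ denotes the corresponding expectation. Set
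\begin{equation}\label{eq:alpha}
\alpha_\eta=\frac{\cos^2\phi}{\cos^2\theta+\eta^2\sin^2\theta}+\sin^2\phi
\end{equation}
and
$$
k_i(\ell,r)=1-\E\sqrt{\max\Big\{0,\,1-\frac{\ell^2\alpha_{\eta_i}}{4r^2}\Big\}}.
$$
Chord lengths are at most $\ell^{\max}=2\max_i(\rmax{i}\max\{1,\eta_i\})$. Since $0\leq k_i\leq1$, the formula
\begin{equation}\label{eq:K}
(\K w)(\ell)=\sum_{i=1}^2\int_{I_i}k_i(\ell,r)w_i(r)\diff r
\end{equation}
defines a bounded operator from $Z$ to $Y=L^2(0,\ell^{\max})$. The output of the system is the cumulative CLD
$$
Q(t)=\K\big(\psi_1(t,\cdot)|_{I_1},\psi_2(t,\cdot)|_{I_2}\big)=\K v(\bar f(t)).
$$

\section{Observability analysis}

By linearity, the CLD determines the PSDs if only the zero solution has zero output. This is the following standard notion (see \cite{TW}).

\begin{definition}[Observability]
System \eqref{syst} is approximately observable on a linear space of solutions if $(0,0)$ is the only solution in this space such that $Q(t)=0$ for all $t\in[0,T]$.
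\end{definition}

We establish this property for the solutions with $H^1$ initial data that satisfy \eqref{eq:rmax}.

\begin{theorem}\label{th:main}
Assume that $(\eta_1,g_1)\neq(\eta_2,g_2)$ and that, in \eqref{eq:growth}, $g_1g_2\neq0$, $m\neq-1$, and $f$ is continuous and not identically zero. Let $\psi_{i,0}\in H^1(\rinf{i},\rsup{i})$, $i=1,2$, be such that the solution of \eqref{syst} satisfies \eqref{eq:rmax}. If $Q(t)=0$ for all $t\in[0,T]$, then $(\psi_1,\psi_2)=(0,0)$.
\end{theorem}

\begin{remark}
Theorem~3.2 of \cite{BS21} is the special case where $\eta_1\neq\eta_2$, $m\in\mathbb{N}$, $f$ is $C^2$ with finitely many zeros, the initial data are $H^2$, and
\begin{equation}\label{eq:cond}
(\rmin{1})^2\max\{1,\eta_2^{-2}\}\neq(\rmin{2})^2\max\{1,\eta_1^{-2}\}.
\end{equation}
That the shapes differ is a standing assumption of \cite{BS21}. Some such assumption is needed, even under \eqref{eq:cond}. Indeed, suppose that $(\eta_1,g_1)=(\eta_2,g_2)$ and $I_1\cap I_2\neq\emptyset$, and let $\psi_{1,0}=-\psi_{2,0}$ be a smooth bump supported in $I_1\cap I_2$. For small $T$, condition \eqref{eq:rmax} holds and $Q\equiv0$.
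\end{remark}

The proof has three steps. We first turn $\K w=0$ into a relation between moments of every real order. We then show that a $2\times2$ determinant is not identically zero. Finally, we deduce that unobservable trajectories lie on a line, and conclude.

\smallskip
\noindent\textit{Notation:} We set $p=m+1\neq0$ and $r_i=\rmin{i}$. For $s\in\R$ and $w_i\in L^2(I_i)$, let
$$
a_i(s)=\E\big(\alpha_{\eta_i}^{s/2}\big),\qquad
\F_i^s(w_i)=\int_{I_i}\frac{w_i(r)}{r^s}\diff r.
$$
Both $\alpha_{\eta_i}$ and $r$ stay in compact subsets of $(0,\infty)$. Hence these two functions of $s$ are analytic on $\R$. Moreover, $a_i>0$ and $a_i(0)=1$.

\smallskip
\noindent\textbf{Step 1:} From the CLD to moments of real order.

\begin{lemma}\label{lem:mom}
If $w\in Z$ and $\K w=0$, then
\begin{equation}\label{eq:mom}
a_1(s)\F_1^s(w_1)+a_2(s)\F_2^s(w_2)=0,\qquad\forall s\in\R.
\end{equation}
\end{lemma}

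\begin{proof}
Let $S\subset(0,\infty)$ be a compact interval containing all values of $\alpha_{\eta_i}/r^2$ for $r\in I_i$, $i=1,2$. Consider the continuous linear form on $C^0(S)$
$$
\Lambda(u)=\sum_{i=1}^2\int_{I_i}\E\big(u(\alpha_{\eta_i}/r^2)\big)\,w_i(r)\diff r.
$$
For $|y|<1$, we have $1-\sqrt{1-y}=\sum_{n\geq1}b_ny^n$, with all $b_n>0$. By uniform convergence, for $\ell$ small enough,
$$
(\K w)(\ell)=\sum_{n\geq1}b_n\Lambda(x^n)\,(\ell/2)^{2n}.
$$
Hence $\Lambda(x^n)=0$ for all $n\geq1$. Since $0\notin S$, these monomials span a dense subspace of $C^0(S)$: apply the Weierstrass theorem to $u(x)/x$. Thus $\Lambda=0$, and \eqref{eq:mom} is the equality $\Lambda(x^{s/2})=0$.
\end{proof}

\smallskip
\noindent\textbf{Step 2:} A nonzero determinant.

\begin{lemma}\label{lem:det}
If $(\eta_1,g_1)\neq(\eta_2,g_2)$, then the function
$$
\Delta(s)=g_2a_1(s+p)a_2(s)-g_1a_1(s)a_2(s+p)
$$
is not identically zero on $\R$.
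\end{lemma}

\begin{proof}
Suppose that $\Delta\equiv0$, and let $\lambda=g_1/g_2$. Then $a_1/a_2$ is multiplied by $\lambda$ when $s$ is replaced by $s+p$. Hence $\lambda>0$ and
$$
a_1(np)=\lambda^na_2(np),\qquad n=0,1,2,\dots
$$
This says that the bounded random variables $\alpha_{\eta_1}^{p/2}$ and $\lambda\alpha_{\eta_2}^{p/2}$ have the same moments. By the Weierstrass theorem, they have the same law. So do $\alpha_{\eta_1}$ and $\lambda^{2/p}\alpha_{\eta_2}$.

We claim that, for $c,\eta>0$, the law of $c\alpha_\eta$ determines $c$ and $\eta$. By \eqref{eq:alpha},
$$
\alpha_\eta-1=(\beta-1)\cos^2\phi,\qquad
\beta=\frac{1}{\cos^2\theta+\eta^2\sin^2\theta},
$$
and $\beta$ ranges over the segment with endpoints $1$ and $\eta^{-2}$. The support of the law of $c\alpha_\eta$ is therefore the segment with endpoints $c$ and $c\eta^{-2}$. If it is a point, this point is $c$, and $\eta=1$. Otherwise, since $\phi$ and $\theta$ are independent and $\beta$ is not almost surely constant,
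$$
|\E\alpha_\eta-1|=\tfrac12|\E\beta-1|<\tfrac12|\eta^{-2}-1|.
$$
So $c$ is the endpoint closer to the mean of $c\alpha_\eta$, and the other endpoint gives $\eta$. This proves the claim.

It follows that $\eta_1=\eta_2$ and $\lambda^{2/p}=1$, so that $g_1=g_2$. This contradicts the assumption.
\end{proof}

\smallskip
\noindent\textbf{Step 3:} Proof of Theorem~\ref{th:main}.

\begin{proof}
Let $V$ be the linear space of all $w\in Z^1$ such that
$$
w_1(\rmax{1})=w_2(\rmax{2})=0,\qquad \K w=\K Lw=0.
$$
We first show that the linear form $w\mapsto w_1(r_1)$ is injective on $V$, so that $\dim V\leq1$.

Let $w\in V$ with $w_1(r_1)=0$. Integration by parts gives
$$
\F_i^s(hw_i')=(s+m)\F_i^{s+p}(w_i)-\frac{w_i(r_i)}{r_i^{s+m}}.
$$
Lemma~\ref{lem:mom}, applied to $Lw$, then yields for all $s\in\R$
\begin{equation}\label{eq:ipp}
(s+m)\sum_{i=1}^2g_ia_i(s)\F_i^{s+p}(w_i)=\sum_{i=1}^2g_ia_i(s)\frac{w_i(r_i)}{r_i^{s+m}}.
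\end{equation}
Taking $s=-m$ shows that $w_2(r_2)=0$ as well. The right-hand side of \eqref{eq:ipp} thus vanishes for all $s$. Together with Lemma~\ref{lem:mom}, applied to $w$ at order $s+p$, this gives for $s\neq-m$
$$
\begin{pmatrix}a_1(s+p)&a_2(s+p)\\ g_1a_1(s)&g_2a_2(s)\end{pmatrix}
\begin{pmatrix}\F_1^{s+p}(w_1)\\ \F_2^{s+p}(w_2)\end{pmatrix}=0.
$$
The determinant is $\Delta(s)$. By Lemma~\ref{lem:det} and continuity, it is nonzero on some open interval not containing $-m$. The analytic functions $s\mapsto\F_i^s(w_i)$ therefore vanish on an open interval, hence on $\R$. Taking $s=0,-1,-2,\dots$, we see that $w_i$ is orthogonal to all polynomials. So $w=0$, as required.

Now consider a solution as in the statement, and the curve $v$ given by \eqref{eq:v}. We have $\K v=0$ on the interval $J$, which has positive length. Differentiating with \eqref{eq:ode}, we get $\K Lv=0$. With \eqref{eq:rmax}, this means that $v(\tau)\in V$ for all $\tau\in J$. Being finite-dimensional, $V$ is closed in $Z$, so it also contains $Lv(\tau)=-\frac{\diff v}{\diff\tau}(\tau)$.

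Suppose that $w=v(\tau)\neq0$ for some $\tau\in J$. Since $\dim V\leq1$, we have $Lw=\mu w$ for some $\mu\in\R$. Thus each $w_i$ solves the linear Cauchy problem
$$
w_i'(r)=\frac{\mu\,r^m}{g_i}\,w_i(r),\qquad w_i(\rmax{i})=0.
$$
This forces $w=0$, a contradiction. Hence $v=0$ on $J$. By \eqref{eq:cover} and \eqref{eq:v}, each $\Phi_i$ vanishes on its whole domain, and $(\psi_1,\psi_2)=(0,0)$.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} remains true for $\psi_{i,0}\in L^2(\rinf{i},\rsup{i})$, if \eqref{eq:rmax} is understood as $\Phi_i(H_i(\rmax{i})-g_i\tau)=0$ for almost every $\tau\in J$. To see this, extend $\Phi_i$ by zero, and let $\chi_\varepsilon$ be a smooth mollifier supported in $[-\varepsilon,\varepsilon]$. The convolution $v^\varepsilon=\chi_\varepsilon*v$ in the variable $\tau$ has the form \eqref{eq:v}, with the smooth profiles $x\mapsto\int\chi_\varepsilon(\sigma)\Phi_i(x+g_i\sigma)\diff\sigma$. On $J_\varepsilon=\{\tau:[\tau-\varepsilon,\tau+\varepsilon]\subset J\}$, it satisfies $\K v^\varepsilon=0$ and $v_i^\varepsilon(\tau,\rmax{i})=0$. For small $\varepsilon$, Step~3 gives $v^\varepsilon=0$ on $J_\varepsilon$. Since $v$ is continuous in $Z$, letting $\varepsilon\to0$ gives $v=0$ on $J$, and we conclude by \eqref{eq:cover}.
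\end{remark}

\section{Conclusion}

We have reduced the observability theorem of \cite{BS21} to one integration by parts, a $2\times2$ determinant and a scalar linear differential equation. Under the assumptions of Theorem~\ref{th:main}, the common CLD determines both PSDs whether or not the geometric condition \eqref{eq:cond} holds. This covers, for instance, two elongated shapes of different eccentricities that nucleate at the same radius, a case that \eqref{eq:cond} excludes. For the reconstruction of the PSDs by a back and forth observer, we refer to \cite[Section~IV]{BS21}.

\begin{thebibliography}{99}

\bibitem{Agi}
O.~S. Agimelen, P.~Hamilton, I.~Haley, A.~Nordon, M.~Vasile, J.~Sefcik, and A.~J. Mulholland.
Estimation of particle size distribution and aspect ratio of non-spherical particles from chord length distribution.
\emph{Chem. Eng. Sci.}, 123:629--640, 2015.

\bibitem{BLR}
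C.~Bardos, G.~Lebeau, and J.~Rauch.
Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary.
\emph{SIAM J. Control Optim.}, 30:1024--1065, 1992.

\bibitem{BASG}
L.~Brivadis, V.~Andrieu, U.~Serres, and J.-P. Gauthier.
Luenberger observers for infinite-dimensional systems, back and forth nudging, and application to a crystallization process.
\emph{SIAM J. Control Optim.}, 59(2):857--886, 2021.

\bibitem{BS20}
L.~Brivadis and L.~Sacchelli.
New inversion methods for the single/multi-shape CLD-to-PSD problem with spheroid particles.
arXiv:2012.08287, 2020.

\bibitem{BS21}
L.~Brivadis and L.~Sacchelli.
Approximate observability and back and forth observer of a PDE model of crystallisation process.
arXiv:2103.11656, 2021.

\bibitem{DO}
M.~Duprez and G.~Olive.
Compact perturbations of controlled systems.
arXiv:1701.06519, 2017.

\bibitem{KB}
J.~Kise\v{l}\'ak and G.~Bal\'uchov\'a.
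On particle-size distribution of convex similar bodies in $\R^3$.
arXiv:1912.01663, 2019.

\bibitem{RT}
J.~Rauch and M.~Taylor.
Exponential decay of solutions to hyperbolic equations in bounded domains.
\emph{Indiana Univ. Math. J.}, 24:79--86, 1974.

\bibitem{TW}
M.~Tucsnak and G.~Weiss.
\emph{Observation and Control for Operator Semigroups}.
Birkh\"auser, Basel, 2009.

\bibitem{JJV}
T.~van der Jagt, G.~Jongbloed, and M.~Vittorietti.
Stereological determination of particle size distributions for similar convex bodies.
arXiv:2305.02856, 2023.

\bibitem{Wor}
J.~Worlitschek, T.~Hocker, and M.~Mazzotti.
Restoration of PSD from chord length distribution data using the method of projections onto convex sets.
\emph{Part. Part. Syst. Charact.}, 22(2):81--98, 2005.

\end{thebibliography}

\end{document}
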